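# The Error Floor of Softened Linear-Programming Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softening the dual of the linear-programming (LP) decoder at inverse temperature $\kappa$ yields a smooth problem that can be solved by message passing. We ask how many bits are wrong when one rounds its solution. For locally tree-like $(J,K)$-regular codes with $3\le J<K$ and symmetric channels with bounded log-likelihood ratios, we determine the exponent of the resulting error floor. If the channel has positive LP margin $\mu$, and first the block length and then $\kappa$ tend to infinity, the bit error probability is
$$\exp\left(-\exp\left(\Big(\frac{2(1+\beta)\mu}{J+2}+o(1)\Big)\kappa\right)\right),\qquad \beta=\frac{\log(J-1)}{\log(K-1)} .$$
On the binary symmetric channel we also find the exact exponent of the number of worst-case errors that codes of large enough girth correct. On the Gaussian channel, every $(J,K)$-regular code of length $n$ needs $\kappa$ of order at least $\log\log n$ for block decoding. This order suffices below the LP threshold for highly symmetric codes of logarithmic girth.

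## 1 Introduction

LP decoding [1] of low-density parity-check codes comes with strong performance guarantees [9, 10, 11, 13]. To make it practical, Vontobel and Koetter [2] replaced the minima in the dual LP by soft-minima with a parameter $\kappa$. They showed that coordinate ascent then resembles the sum-product algorithm, and noted that the LP is recovered as $\kappa\to\infty$. An implementation, however, has to fix $\kappa$. Its decisions are then those of a different decoder, to which the guarantees do not apply. We therefore ask: *what error floor does the softening create, and how large must $\kappa$ be to remove it?*

Earlier work treats the softening as an approximation error. Burshtein [3] controls the error in the objective value per bit. This leaves a small fraction of wrong bits, which a second decoder removes. For general entropy-penalized LPs the solution converges exponentially fast in $\kappa$ [4, 5]. Building on this, Lee, Pacchiano and Jordan [6] prove exact rounding for tight relaxations of graphical models, with $\kappa$ of order $n\log n$ divided by the optimality gap. Adapted to decoding, such estimates bound the average of the soft outputs (Lemma 5 below). They give a bit error probability $e^{-c\kappa}$, and block decoding at $\kappa$ of order $\log n$.

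We show that the true floor is *doubly* exponential, and for bounded log-likelihood ratios we determine its exponent. The number $\beta$ in the answer is known from the canonical completion of Koetter and Vontobel [7]; similar tree vectors appear in [8]. The doubly exponential bounds of [9, 10, 11] are of a different kind, since they concern the exact LP as the girth grows.

Sec. 2 sets up the softened decoder and Sec. 3 introduces the margin. Sec. 4 contains the main theorem. Secs. 5 and 6 treat worst-case errors and block errors, and Sec. 7 lists what remains open. The proofs are collected in the appendix.

We use the following notation. All Tanner graphs are $(J,K)$-regular with $3\le J<K$, and
$$a\triangleq J-1,\qquad b\triangleq K-1,\qquad \beta\triangleq\frac{\log a}{\log b},\qquad \nu\triangleq 1+\frac J2 .$$
The variables of check $j$ form the set $\mathcal I_j$, and the checks of variable $i$ form $\mathcal J_i$. The even-weight words of length $K$ form $\mathcal B$, and $\mathcal P$ is the fundamental polytope. We write $x(S)\triangleq\sum_{i\in S}x_i$.

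Two variables are at distance one if they share a check. The *clusters* of a set of variables are its connected components in this sense. A ball of radius $h$ has at most $N_h$ variables, where $N_h=\Theta(b^{(1+\beta)h})$ is its size in the infinite $(J,K)$-regular tree $\mathsf T$. A given variable lies in at most $(\mathrm eJb)^s$ connected sets of size $s$. A sequence of graphs with $n\to\infty$ is *locally tree-like* if, for every $h$, all but $o(n)$ balls of radius $h$ are trees.

Throughout, $\kappa\ge1$. Positive constants $c,C$ may depend on $J$, $K$ and the channel, but not on $n$ or $\kappa$.

## 2 The Softened Linear Program

Let $\lambda$ be the vector of log-likelihood ratios. Given a number $u_{ij}$ on every edge, put
$$r_i\triangleq\lambda_i-\sum_{j\in\mathcal J_i}u_{ij},\qquad Z_j\triangleq\sum_{z\in\mathcal B}\mathrm e^{-\kappa\langle u_j,z\rangle}.$$
After eliminating the auxiliary variables, the softened dual program of [2] reads as follows.

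> **SDLP:** maximize $\;D(u)\triangleq-\frac1\kappa\sum_i\log(1+\mathrm e^{-\kappa r_i})-\frac1\kappa\sum_j\log Z_j$.

Define $x_i\triangleq1/(1+\mathrm e^{\kappa r_i})$ and the distribution $P_j(z)\triangleq\mathrm e^{-\kappa\langle u_j,z\rangle}/Z_j$ on $\mathcal B$. We call $u$ *stationary* if $P_j(z_i=1)=x_i$ on every edge. This notion also makes sense on $\mathsf T$.

On a finite graph there is exactly one stationary point (Sec. A.2), the maximizer of $D$. Its vector $x$ solves the following program, with $F(x)=D(u)$ [2, Sec. 5].

> **SPLP:** minimize $\;F(x)\triangleq\langle\lambda,x\rangle-\frac1\kappa\sum_i\mathsf h(x_i)-\frac1\kappa\sum_jH_j(x)\;$ subject to $x\in\mathcal P$.

Here $\mathsf h$ is the binary entropy, and $H_j(x)$ is the largest entropy of a distribution on $\mathcal B$ with marginals $(x_i)_{i\in\mathcal I_j}$.

The *softened decoder* rounds this $x$. Equivalently, it uses the sign of $r_i$, which is the decision rule of [2, Sec. 6]. The channel is binary-input, memoryless and symmetric. Flipping the coordinates of a codeword preserves $\mathcal P$ and the entropies, so we assume that the all-zeros word is sent. Bit $i$ is in error if $x_i\ge1/2$.

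**Lemma 1.** *Let $u$ be stationary and let $i\ne k$ belong to $\mathcal I_j$.*

(a) $x_i\le x(\mathcal I_j\setminus\{i\})$.

(b) *$r_i=u_{ij}+m_{ij}$, where $\tanh(\kappa m_{ij}/2)=\prod_{l\in\mathcal I_j\setminus\{i\}}\tanh(\kappa u_{lj}/2)$. In particular, $|m_{ij}|\le|u_{kj}|$.*

(c) *$x_i-x_k$ has the sign of $u_{kj}-u_{ij}$, and $1-x_i-x_k$ has the sign of $u_{ij}+u_{kj}$. Moreover, $|r_i|-|r_k|$ has the sign of $|u_{ij}|-|u_{kj}|$.*

*Proof:* See Sec. A.1. □

**Lemma 2.** *Let the graph be finite and let $|\lambda_i|\le L$ for all $i$. The stationary point satisfies*
$$|r_i|\le L/\nu,\qquad \|u\|_1\le Cn,\qquad \|u\|_\infty\le B,$$
*where $C$ depends only on $J,K,L$, and $B$ only on $J,K,L,\kappa$.*

*Proof:* See Sec. A.2. □

## 3 The Margin of a Channel

In this section and the next, the $\lambda_i$ are i.i.d. with $|\lambda_i|\le L$ and $\Pr(\lambda_i<0)>0$. This covers the binary symmetric channel (BSC), and the Gaussian channel with clipped log-likelihood ratios.

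The last bound of Lemma 2 makes $D$ strongly concave where it matters. Strong concavity is a familiar source of locality (cf. [14]), and here it gives a limit on the tree.

**Lemma 3.** *Fix $\kappa$ and let the $\lambda_i$ be bounded and i.i.d. On $\mathsf T$ there is a stationary $u$, an automorphism-equivariant measurable function of $\lambda$, with the following properties.*

(a) *Along every locally tree-like sequence, the law of $(\lambda,u)$ in a ball of fixed radius around a uniformly chosen variable converges to its law on $\mathsf T$. In particular, the bounds of Lemma 2 hold on $\mathsf T$, the second in the form $\mathbb E|u_e|\le C$.*

(b) *Resampling finitely many $\lambda_i$ almost surely changes $u$ by an element of $\ell_2$.*

*Proof:* See Sec. A.3. □

The optimal values of the LP and of **SPLP** differ by at most $Cn/\kappa$. Applying Lemma 3 to $\lambda-t\mathbf 1$ therefore shows that
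$$\Lambda(t)\triangleq\lim_{n\to\infty}\frac1n\,\mathbb E\min_{x\in\mathcal P}\langle\lambda-t\mathbf 1,x\rangle$$
exists and is the same for all locally tree-like sequences. The function $\Lambda$ is continuous and non-increasing. It vanishes for $t\le-L$, and it is negative for $t>\mathbb E\lambda_i$ because $\frac12\mathbf 1\in\mathcal P$.

**Definition 4.** The *margin* of the channel is $\mu\triangleq\max\{t:\Lambda(t)=0\}$. We write $\mu_+\triangleq\max(\mu,0)$. □

The margin is an asymptotic form of the LP excess of Bazzi, Ghazi and Urbanke [12]. Their idea shows that it is positive everywhere below the LP threshold of the BSC.

Indeed, let $\lambda_i=\pm L$ come from crossover probability $p$. Suppose that LP decoding succeeds with high probability at $p'>p$ on some locally tree-like sequence. Turn each $+L$ into $-L$ with probability $\theta=(p'-p)/(1-p)$. The resulting vector has conditional mean $(1-\theta)\lambda-\theta L\mathbf 1$, so Jensen's inequality gives
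$$\mu\ge L\,\frac{p'-p}{1-p'}.$$
For $(J,K)=(3,6)$ one may take any $p'<0.05$ [10].

Fix a root $o$ of $\mathsf T$ and let $\bar x\triangleq\mathbb E\,x_o$.

**Lemma 5.** $\displaystyle\lim_{\kappa\to\infty}\frac1\kappa\log\frac1{\bar x}=\frac{\mu_+}{\nu}$.

*Proof:* See Sec. A.4. □

## 4 The Error Floor

For a locally tree-like sequence, let $P^+(\kappa)$ and $P^-(\kappa)$ be the upper and lower limits of $\frac1n\sum_i\Pr(x_i\ge1/2)$ as $n\to\infty$.

**Theorem 6.** *Let $3\le J<K$, and let the $\lambda_i$ be i.i.d. and bounded, with $\Pr(\lambda_i<0)>0$. For every locally tree-like sequence and all large $\kappa$,*
$$c\,\kappa^{-1-1/\beta}\,\bar x^{-(1+\beta)}\;\le\;\log\frac{\mathrm e}{P^\pm(\kappa)}\;\le\;C\,\kappa\,\bar x^{-(1+\beta)}.\tag{1}$$
*Consequently,*
$$\lim_{\kappa\to\infty}\frac1\kappa\log\log\frac{\mathrm e}{P^\pm(\kappa)}=\frac{2(1+\beta)}{J+2}\,\mu_+ .$$

*Proof:* By Lemma 3, $\Pr(x_o>1/2)\le P^-\le P^+\le\Pr(x_o\ge1/2)$. The two outer probabilities are estimated in Secs. A.7 and A.8, which gives (1). The limit then follows from Lemma 5. □

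For $(3,6)$-regular codes the exponent is approximately $0.572\,\mu_+$. The floor is positive at every large $\kappa$, even on channels where the exact LP decoder has vanishing block error probability.

The exponent has a simple explanation. The entropy terms keep the soft outputs at a background level $\bar x$. By Lemma 1(a), the value at a variable can be $b$ times that of its children, and no more. An error can thus be built up from the background in about $\log_b(1/\bar x)$ steps, and a ball of this radius contains about $\bar x^{-(1+\beta)}$ variables.

The difficulty is that $x$ solves a global problem, so its values on different branches are dependent. The next lemma supplies a substitute for independence.

For an edge $e=(k,j)$ of $\mathsf T$, let $\mathsf H_e$ be the component containing $k$ after $e$ is deleted. Keep $\lambda$ on $\mathsf H_e$ and resample it elsewhere, using fresh randomness for each $e$. Call the resulting solution $(u^e,x^e)$ the *copy* at $e$. Every copy has the law of $(u,x)$, and copies at edges with disjoint half-trees are independent.

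Put $\Delta(s,t)\triangleq(s-t)\log(s/t)$. The inequalities $\log y\ge1-1/y$ and $\log y\ge2(y-1)/(y+1)$ for $y\ge1$ give
$$\Delta(s,t)\ge s-2t,\qquad \Delta(s,t)\ge4(\sqrt s-\sqrt t)^2.\tag{2}$$

**Lemma 7.** (a) *On a finite graph, the solutions $x,x'$ for arbitrary inputs $\lambda,\lambda'$ satisfy*
$$\kappa\langle\lambda'-\lambda,x-x'\rangle\ge\sum_i\Delta(x_i,x'_i).$$
(b) *On $\mathsf T$, almost surely, every edge $e=(k,j)$ satisfies*
$$\kappa\,(u_e-u^e_e)(x_k-x^e_k)\ge\sum_{i\in\mathsf H_e}\Delta(x_i,x^e_i).$$

*Proof:* See Sec. A.5. □

The last ingredient says that a ball of negative inputs amplifies by almost the full factor $b$ per step.

**Lemma 8.** *Let $u$ be stationary, let $\ell>0$ and $h\geq 1$, and suppose that $\eta\triangleq2^Kb^2\mathrm e^{-\kappa\ell/J}\le1/2$. Assume that $\lambda_i\le-\ell$ within distance $h-1$ of a variable $o$, and that $x_i\le1/2$ within distance $h$. Then there is a non-backtracking walk of $h$ steps from $o$ whose last edge $(k,j)$ satisfies*
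$$x_k\le\Big(\frac{1+\eta}b\Big)^h,\qquad u_{kj}\ge\frac1\kappa\log\frac1{x_k}.$$

*Proof:* See Sec. A.6. □

## 5 Worst-Case Errors

The exact LP decoder corrects a linear number of errors on good expanders [13]. The softened decoder corrects only a bounded number, and its exponent is explicit.

**Theorem 9.** *Let $\lambda_i=\pm L$, and let $t(\kappa)$ be the least number of channel errors that causes a bit error. For all large $\kappa$, every $(J,K)$-regular code satisfies*
$$t(\kappa)\le C\exp\Big(\frac{2(1+\beta)}{J+2}L\kappa\Big).$$
*If the girth is large enough in terms of $J$, $K$, $L$ and $\kappa$, then also*
$$t(\kappa)\ge\kappa^{-C}\exp\Big(\frac{2(1+\beta)}{J+2}L\kappa\Big).$$

*Proof:* See Sec. A.9. □

## 6 Block Errors on the Gaussian Channel

We now let $\kappa$ grow with $n$. Here $\lambda_i=\frac2{\sigma^2}(1+\sigma\xi_i)$ with independent standard Gaussian $\xi_i$, and there is no clipping.

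**Theorem 10.** *Fix $\sigma>0$.*

(a) *There is $c>0$ such that the following holds for every sequence of $(J,K)$-regular codes with $n\to\infty$. If $1\le\kappa\le c\log\log n$, the block error probability of the softened decoder tends to one.*

(b) *Suppose that the girth is $\omega(\log\log n)$, and that every orbit of variables under the automorphisms of the Tanner graph has size at least $n/q$, with $q$ fixed. Suppose also that the block error probability of LP decoding tends to zero at some $\sigma'>\sigma$. Then there is $C'$ such that the block error probability of the softened decoder tends to zero whenever $\kappa\ge C'\log\log n$.*

*Proof:* See Sec. A.10. □

The $(3,6)$-regular codes of Margulis [15] have logarithmic girth and satisfy the orbit condition with $q=2$. By [11], LP decoding succeeds on such codes up to $\sigma'=0.735$. For every $\sigma<0.735$, the inverse temperature that these codes require is therefore $\Theta(\log\log n)$.

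## 7 Conclusions

For locally tree-like regular codes and bounded inputs, the softening creates an error floor that is doubly exponentially small in $\kappa$ when the margin is positive. The channel enters its exponent only through the margin.

Several questions remain. We have not determined the exact exponent for the unclipped Gaussian channel. We have no analogue of Theorem 10(b) for the BSC, because its proof uses Gaussian concentration. Finally, our results describe the solution of **SDLP**, and they do not count the iterations needed to reach it.

## Appendix

### A.1 Proof of Lemma 1

Part (a) holds for every even-weight word, hence in expectation under $P_j$. For (b), stationarity gives $\kappa r_i=\log\big(P_j(z_i=0)/P_j(z_i=1)\big)$, and the sum-product rule evaluates this ratio.

For (c), flipping $z_i$ and $z_k$ together preserves $\mathcal B$. The joint law of $(z_i,z_k)$ therefore satisfies
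$$\frac{P_j(10)}{P_j(01)}=\mathrm e^{\kappa(u_{kj}-u_{ij})},\qquad\frac{P_j(11)}{P_j(00)}=\mathrm e^{-\kappa(u_{ij}+u_{kj})}.\tag{3}$$
Now $x_i-x_k=P_j(10)-P_j(01)$ and $1-x_i-x_k=P_j(00)-P_j(11)$. The last claim follows from the identity $(1-2x_i)^2-(1-2x_k)^2=-4(x_i-x_k)(1-x_i-x_k)$.

### A.2 Proof of Lemma 2

*Existence and the $\ell_1$ bound.* The polytope $\operatorname{conv}\mathcal B$ consists of the points of the unit cube at $\ell_1$ distance at least one from every odd word [1]. Hence it contains $[1/3,2/3]^K$, and
$$D(u)\le\sum_i\frac{r_i}2+\sum_j\min_{z\in\mathcal B}\langle u_j,z\rangle\le\frac12\sum_i\lambda_i-\frac16\|u\|_1 .$$
So $D$ has a maximizer. The term of check $j$ has Hessian $-\kappa\operatorname{Cov}_{P_j}(z)$, which is negative definite because $\operatorname{conv}\mathcal B$ has full dimension. Thus the maximizer is the only stationary point. Since $D(0)\ge-Cn$, it satisfies $\|u\|_1\le Cn$.

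*The bound on $r$.* Let $i$ maximize $|r_i|$. By Lemma 1(b,c), $|m_{ij}|\le|u_{ij}|$ for every $j\in\mathcal J_i$. Since $r_i=u_{ij}+m_{ij}$, we get $\operatorname{sgn}(r_i)u_{ij}\ge|r_i|/2$. Therefore $|\lambda_i|\ge(1+J/2)|r_i|$. In particular,
$$d_0\le x_i\le1-d_0,\qquad d_0\triangleq\tfrac12\mathrm e^{-\kappa L/\nu}.\tag{4}$$

*The uniform bound.* For an edge $e=(i,j)$ let $v_e=1$ if $u_e<0$ and $v_e=0$ otherwise, and put $d_e\triangleq|x_i-v_e|\in[d_0,1]$. Choose $B_0>L$ with $K2^K\mathrm e^{-2\kappa B_0}\le d_0/2$.

Suppose that all edges of a check have $|u_e|\ge B_0$. Their word $v$ is odd, since otherwise $m_{ij}$ and $u_{ij}$ would have equal signs, giving $|r_i|>L$. The probability of a word $z$ is proportional to $\exp(-\kappa\sum_{e:z_e\ne v_e}|u_e|)$. Comparison with a neighbor of $v$ shows that each word at distance at least three from $v$ has probability at most $\mathrm e^{-2\kappa B_0}$. Hence
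$$\sum_{e\text{ at this check}}d_e\le1+d_0/2.\tag{5}$$

Now let $e=(i,j)$ have $|u_e|\ge a(B_0+L)+2L$. Since $|\sum_{j'}u_{ij'}|\le2L$, some edge $(i,j')$ has the opposite sign and modulus at least $(|u_e|-2L)/a$. By Lemma 1(b), all edges at $j'$ have modulus at least $(|u_e|-2L)/a-L\ge B_0$.

We have $d_{(i,j')}=1-d_e$. By (5), the $d$-values of the other $b\ge3$ edges at $j'$ sum to at most $\frac32d_e$. One of these edges, $e'$, therefore satisfies
$$d_{e'}\le d_e/2,\qquad|u_{e'}|\ge(|u_e|-2L)/a-L.$$
This step can be repeated at most $\log_2(1/d_0)$ times. That bounds $|u_e|$ in terms of $J,K,L,\kappa$.

### A.3 Proof of Lemma 3

Constants in this proof may depend on $\kappa$. On the box $\|u\|_\infty\le B$, the spectrum of $-\nabla^2D$ lies in an interval $[c_1,c_2]$ with $c_1>0$, independently of the graph and of $\lambda$. Let $\Pi$ be the projection onto this box, and iterate
$$u^{(0)}=0,\qquad u^{(t+1)}=\Pi\big(u^{(t)}+\nabla D(u^{(t)})/c_2\big).$$
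This map contracts $\ell_2$ distances by the factor $\rho=1-c_1/c_2$. On a finite graph, the mean square distance per edge from the stationary point is therefore at most $B^2\rho^{2t}$.

Each $u^{(t)}_e$ is a continuous function of the inputs in a bounded neighborhood of $e$, so the iteration is also defined on $\mathsf T$. Evaluating it on a locally tree-like sequence shows that, on $\mathsf T$,
$$\mathbb E\big|u^{(t)}_e-u^{(s)}_e\big|^2\le4B^2\rho^{2\min(s,t)}.$$
Thus $u^{(t)}_e$ converges almost surely and in $L^2$. The approximation is uniform in $n$, which gives (a). Stationarity is a closed local condition and passes to the limit.

If $\lambda-\lambda'$ has finite support, so has the difference of the iterates. The contraction bounds its $\ell_2$ norm by $C\|\lambda-\lambda'\|_2/(1-\rho)$ for all $t$. Fatou's lemma gives (b).

### A.4 Proof of Lemma 5

Let $0<\theta\le1$. Gibbs' inequality with the weights $\theta^{z}$ on $\{0,1\}$ and $\theta^{|z|/2}$ on $\mathcal B$ gives
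$$\mathsf h(x_i)\le x_i\log\tfrac1\theta+\theta,\qquad H_j(x)\le\tfrac12x(\mathcal I_j)\log\tfrac1\theta+2^K\theta.\tag{6}$$
Since $F(0)=0$, the solution satisfies
$$0\ge F(x)\ge\langle\lambda,x\rangle-\frac1\kappa\Big(\nu\|x\|_1\log\frac1\theta+Cn\theta\Big).\tag{7}$$
Take $\theta=\bar x$, take expectations, divide by $n$ and let $n\to\infty$. Since $\Lambda(\mu)=0$, we have $\mathbb E[\lambda_ox_o]\ge\mu\bar x$. It follows that $\bar x\le C\mathrm e^{-\kappa\mu_+/\nu}$. By (4) and (7), we also have $\lim\frac1n\mathbb EF(x)\ge-C\bar x$.

Conversely, fix $t>\mu_+$. Put $\theta=\mathrm e^{-\kappa t/\nu}$, with $\kappa$ so large that $\theta\le2/K$, and let $y\in\mathcal P$. Split even words into pairs. This writes the restriction of $y$ to $\mathcal I_j$ as a combination of weight-two words, with coefficients in $[0,1]$ that sum to $y(\mathcal I_j)/2$.

Multiply these coefficients by $\theta$ and put the remaining probability on the zero word. This shows that $\theta y\in\mathcal P$ and $H_j(\theta y)\ge\frac12\theta\,y(\mathcal I_j)\log(1/\theta)$. Also $\mathsf h(\theta y_i)\ge\theta y_i\log(1/\theta)$. Hence
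$$F(\theta y)\le\theta\langle\lambda-t\mathbf 1,y\rangle.$$
Minimizing over $y$ gives $C\bar x\ge|\Lambda(t)|\,\mathrm e^{-\kappa t/\nu}$, where $\Lambda(t)\ne0$. Let $\kappa\to\infty$ and then $t\downarrow\mu_+$.

### A.5 Proof of Lemma 7

Consider two stationary points. The marginals of $P_j$ are the gradient of the concave function $-\frac1\kappa\log Z_j$. Together with the definition of $x_i$, this gives
$$\sum_{i\in\mathcal I_j}(u_{ij}-u'_{ij})(x_i-x'_i)\le0,\qquad\kappa(r'_i-r_i)(x_i-x'_i)\ge\Delta(x_i,x'_i).\tag{8}$$
Substitute $r'_i-r_i=\lambda'_i-\lambda_i+\sum_j(u_{ij}-u'_{ij})$ and sum over all variables. This proves (a).

For (b), first resample only finitely many inputs outside $\mathsf H_e$. By Lemma 3(b), both $u-u'$ and $x-x'$ lie in $\ell_2$. We may therefore sum over the variables of $\mathsf H_e$ and regroup the terms by checks. By (8), each check of $\mathsf H_e$ contributes a non-positive amount, and only the term of $e$ remains. This is (b) for a finite resampling.

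Now let the resampled set increase to all variables outside $\mathsf H_e$. Each coordinate of the solution is approximated in $L^2$ by functions of finitely many inputs, so it converges in probability to that of the copy. The inequality passes to the limit for every finite part of the sum, and hence for the whole sum.

### A.6 Proof of Lemma 8

Let $i$ be within distance $h-1$ of $o$. Since $r_i\ge0$, some $j\in\mathcal J_i$ has $u_{ij}\le-\ell/J$. We drop the index $j$ from $u$.

By Lemma 1(c), any two $u$-values at $j$ have a non-negative sum. Hence $u_k\ge\ell/J$ for $k\ne i$, and $Z_j\le2^K$. The weight-two word supported on $\{i,k\}$ shows that
$$\min(x_i,x_k)\ge2^{-K}\mathrm e^{-\kappa(u_i+u_k)}.\tag{9}$$
For distinct $k,l\ne i$, equations (3) and (9) give
$$P_j(z_k=z_l=1)\le\mathrm e^{-\kappa(u_k+u_l)}\le2^K\mathrm e^{-2\kappa\ell/J}x_i.$$
Every even word satisfies $\sum_{k\ne i}z_k\le z_i+\sum z_kz_l$, the last sum being over ordered pairs of distinct $k,l\ne i$. Thus $x(\mathcal I_j\setminus\{i\})\le(1+\eta)x_i$, and some $k\ne i$ has $x_k\le(1+\eta)x_i/b$. Since $\mathrm e^{-\kappa u_i}\ge2^K$, (9) also gives $x_k\ge\mathrm e^{-\kappa u_k}$.

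Start at $o$ and repeat this step $h$ times. Since $u_k>0$, the walk leaves $k$ through a check other than $j$.

### A.7 Proof of Theorem 6: Errors Occur

Choose $\ell>0$ with $q_0\triangleq\Pr(\lambda_o\le-\ell)>0$, and put $y\triangleq\bar x/(2b)$. Call an edge $e=(k,j)$ *favorable* if its copy satisfies
$$x^e_k\ge y,\qquad u^e_e\le\tfrac1\kappa\log(1/y).$$

We first bound the probability of this event. We have $\Pr(x_i\ge by)\ge\bar x/2$. If $x_i\ge by$ and $j\in\mathcal J_i$, then some other $k\in\mathcal I_j$ has $P_j(z_i=z_k=1)\ge y$. Then $x_i,x_k\ge y$, and $u_{ij}+u_{kj}\le\frac1\kappa\log(1/y)$ by (3). So one of the $K$ edges at $j$ satisfies both inequalities in the original solution. By edge-transitivity, an edge is favorable with probability at least $\bar x/(2K)$.

Let $h$ be the least integer with $b^h>2/y$. By (4), $h=O(\kappa)$, so $(1+\eta)^h\le2$ for large $\kappa$. Consider the event that

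- $\lambda_i\le-\ell$ within distance $h-1$ of $o$, and
- every edge joining a variable at distance $h$ to its parent check is favorable.

These conditions are independent, so the event has probability at least $(q_0\bar x/2K)^{N_h}$.

Suppose that it occurs and that $x_i\le1/2$ throughout the ball of radius $h$. Lemma 8 produces a favorable edge $e=(k,j)$ with $x_k<y\le x^e_k$ and $u_e>\frac1\kappa\log(1/y)\ge u^e_e$. This contradicts Lemma 7(b). Hence
$$N_h\Pr(x_o>1/2)\ge(q_0\bar x/2K)^{N_h}.$$
Since $N_h\le C\bar x^{-(1+\beta)}$ and $\log(1/\bar x)\le C\kappa$, the right inequality in (1) follows.

### A.8 Proof of Theorem 6: Errors Are Rare

We show that a cluster of large values needs many atypical half-trees on its boundary. The constants $A\ge L$ and $\delta\in(0,1)$ will be chosen independently of $\kappa$.

*Step 1: good edges.* Let $C_0$ bound $\mathbb E|u_e|$ for all $\kappa$. Let $R$ be the least integer with $a^R\ge2\kappa(A+C_0/\delta)$, and put
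$$\tau_0\triangleq4b^R\bar x/\delta,\qquad\tau\triangleq8Jb\,\tau_0\le C\kappa^{1/\beta}\bar x.$$
For $e=(k,j)$, let $S_e$ consist of the $(ab)^R$ variables of $\mathsf H_e$ at distance $R$ from $k$. Call $e$ *good* if
$$x^e_k\le\bar x/\delta,\qquad|u^e_e|\le C_0/\delta,\qquad x^e(S_e)\le(ab)^R\bar x/\delta,$$
and *bad* otherwise. By Markov's inequality, an edge is bad with probability at most $3\delta$. We claim that
$$e\text{ good and }x_k\ge\tau_0\quad\Longrightarrow\quad u_e\ge A.\tag{10}$$
Indeed, Lemma 1(a) gives $x(S_e)\ge a^Rx_k$. By Lemma 7(b) and (2),
$$\kappa(u_e-u^e_e)(x_k-x^e_k)\ge a^Rx_k-2x^e(S_e)\ge a^Rx_k/2.$$
Since $0<x_k-x^e_k\le x_k$, we get $u_e\ge u^e_e+a^R/(2\kappa)\ge A$.

*Step 2: counting.* A *boundary edge* of a finite connected set $T$ is an edge $(k,j)$ with $k\notin T$ and $j$ adjacent to $T$. There are at most $Jb|T|$ of them, and their half-trees are disjoint. Call $T$ *poor* if at least $|T|/8$ of its boundary edges are bad. For $\delta$ small in terms of $J,K$, independence gives, for $s\ge1$,
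$$\Pr(o\text{ lies in a poor set of size}\ge s)\le\sum_{s'\ge s}\big(\mathrm eJb\,2^{Jb}(3\delta)^{1/8}\big)^{s'}\le\mathrm e^{-s}.\tag{11}$$

*Step 3: an inequality at each check.* Let $U\triangleq\{i:x_i>\tau\}$. For a check $j$ adjacent to $U$, put $y_j\triangleq\max_{i\in\mathcal I_j}x_i$. Let $g_j$ be the largest $x_k$ among those $k\in\mathcal I_j\setminus U$ for which $(k,j)$ is good and $x_k\ge\tau_0$. Put $g_j=0$ if there is no such $k$. We claim that
$$\sum_{i\in\mathcal I_j\cap U}u_{ij}x_i\le Cy_j-Ag_j,\tag{12}$$
with $C$ independent of $A$ and $\delta$.

The sum over all of $\mathcal I_j$ equals $(H(P_j)-\log Z_j)/\kappa$, where $H(P_j)$ is the entropy of $P_j$. As $Z_j\ge1$, this is at most $Cy_j$, by (4) and by (6) with $\theta=y_j$. If $u_{kj}\ge0$ for all $k\in\mathcal I_j\setminus U$, then (12) follows from (10).

Otherwise, Lemma 1(c) shows that $u_{ij}<0$ for all $i\in\mathcal I_j\cap U$. This settles the case $g_j=0$. If $g_j>0$, some $u_{kj}$ is at least $A$, so $|u_{ij}|\ge A-L$ by Lemma 1(b). The left side of (12) is then at most $-(A-L)y_j\le Ly_j-Ag_j$.

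*Step 4: mass on the boundary.* Let $S$ be a finite set of variables. Suppose that each level set $S_t=\{i\in S:x_i>t\}$ has at least $(J-\frac54)|S_t|$ adjacent checks. This holds in a forest, where even $(J-1)|S_t|$ is guaranteed. Integrating over $t$ gives
$$\sum_{j\sim S}\ \max_{i\in\mathcal I_j\cap S}x_i\ge(J-\tfrac54)\,x(S),$$
where the sum is over the checks adjacent to $S$. By Lemma 1(a), $x(\mathcal I_j)$ is at least twice this maximum. Therefore
$$\sum_{j\sim S}x(\mathcal I_j\setminus S)\ge(2J-\tfrac52)x(S)-Jx(S)\ge\tfrac12x(S).\tag{13}$$

*Step 5: finite clusters are poor.* Let $T$ be a finite cluster of $U$. Sum (12) over $j\sim T$, using $\sum_{j\in\mathcal J_i}u_{ij}\ge-2L$ and $\sum_jy_j\le Jx(T)$. This gives $A\sum_jg_j\le C_1x(T)$, with $C_1$ independent of $A$ and $\delta$. Choose $A\ge8bC_1$.

Let $n_j$ count the bad edges $(k,j)$ with $k\notin U$. By (13),
$$\tfrac12x(T)\le\sum_{j\sim T}\big(bg_j+b\tau_0+\tau n_j\big)\le\tfrac18x(T)+\tfrac18\tau|T|+\tau\sum_{j\sim T}n_j.$$
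Since $x(T)\ge\tau|T|$, we conclude that
$$\sum_{j\sim T}n_j\ge|T|/4.\tag{14}$$

*Step 6: there are no infinite clusters.* Let $V$ be the union of the infinite clusters of $U$. We repeat Steps 4 and 5 with expectations per variable in place of sums. Regrouping edge terms by variables or by checks remains valid, because the automorphisms of $\mathsf T$ act transitively on edges. Only the expansion of the level sets needs a new argument. We import it from random graphs, a standard device (cf. [17]).

There is $\alpha=\alpha(J,K)>0$ such that, in a random $(J,K)$-regular graph, with high probability every set $S$ of at most $\alpha n$ variables has at least $(J-\frac54)|S|$ adjacent checks [16, Ch. 8]. Fix a locally tree-like sequence with this property, and take $\delta<\alpha$.

A level set $S$ of $V$ is an equivariant function of $\lambda$, of density at most $\bar x/\tau<\alpha$. Approximate it in probability by equivariant rules of bounded range, and apply these rules to the finite graphs. The sizes of the resulting sets concentrate, by Chebyshev's inequality. In the limit we obtain
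$$\tfrac JK\Pr(j\sim S)\ge(J-\tfrac54)\Pr(o\in S),$$
which is the expansion required in Step 4.

For $i\in V$ put $\chi(i)\triangleq\sum_{j\in\mathcal J_i}n_j/|\mathcal I_j\cap U|\le Jb$. The analogue of (14) is
$$\mathbb E[\chi(o);\,o\in V]\ge\tfrac14\Pr(o\in V).\tag{15}$$

Fix an integer $s\ge 1$ and give the variables additional i.i.d. uniform labels. In each infinite cluster, greedily by increasing label, select a maximal set of centers whose mutual distances in the cluster exceed $2s$. Assign each variable to the nearest center, breaking ties by the smaller label. This partitions $V$, in an invariant way, into finite connected cells of size at least $s$.

The mass-transport principle [18, Ch. 8] states that $\mathbb E\sum_if(o,i)=\mathbb E\sum_if(i,o)$ for invariant random $f\ge0$. It allows us to replace $\chi(o)$ in (15) by the average of $\chi$ over the cell of $o$. This average is below $1/8$ unless the cell is poor. By (11),
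$$\tfrac14\Pr(o\in V)\le\tfrac18\Pr(o\in V)+Jb\,\mathrm e^{-s}.$$
Letting $s\to\infty$ shows that $V$ is empty almost surely.

*Step 7: an error needs a large cluster.* Root $\mathsf T$ at $o$. By Lemma 1(a) and convexity, every child check $j$ of a variable $i$ satisfies
$$\sum_{k\in\mathcal I_j\setminus\{i\}}x_k^{1+\beta}\ge b^{-\beta}x_i^{1+\beta}=x_i^{1+\beta}/a.$$
Each variable has at least $a$ child checks. So $x_i^{1+\beta}$ is at most the sum of $x_k^{1+\beta}$ over all children $k$ of $i$.

Suppose that $\tau<1/2\le x_o$, and let $T$ be the cluster of $o$, which is finite. Applying the last inequality throughout $T$ gives $2^{-(1+\beta)}\le Jb|T|\,\tau^{1+\beta}$. By (14) and (11),
$$\log\frac{\mathrm e}{\Pr(x_o\ge1/2)}\ge c\,\tau^{-(1+\beta)}.$$
For $\tau\ge1/2$ this bound is trivial. Since $\tau\le C\kappa^{1/\beta}\bar x$, the left inequality in (1) follows.

### A.9 Proof of Theorem 9

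Let $h$ be the least integer with $b^h>2/d_0$, where $d_0$ is as in (4). For large $\kappa$ we have $(1+\eta)^h\le2$, with $\ell=L$. Put channel errors on a whole ball of radius $h$. If no bit were in error, Lemma 8 would give some $x_k<d_0$, contradicting (4). Hence $t(\kappa)\le N_h\le C\mathrm e^{(1+\beta)\kappa L/\nu}$.

For the lower bound, consider first the noiseless input. With a constant $u$, the equation in Lemma 1(b) is a scalar equation, and it has a root in $(0,L)$. Thus the noiseless solution is a constant vector $X\mathbf 1$. By (4), and by (7) with $\theta=X$, we have $d_0\le X\le C\mathrm e^{-\kappa L/\nu}$.

Let $E$ be an error pattern that causes $x_o\ge1/2$. We may assume that $|E|\le\mathrm e^{(1+\beta)\kappa L/\nu}$. Put $Q\triangleq\sum_i\Delta(x_i,X)$. By Lemma 7(a) and (2),
$$Q\le2L\kappa\,x(E),\qquad x(S)\le Q+2X|S|\ \text{ for every }S.\tag{16}$$

Let $E_s$ be the set of variables within distance $s$ of $E$. Take the least $R$ with $(1+\frac1{2J})^R\ge4L\kappa$. The size of $E_R$ is bounded in terms of $\kappa$, so for large girth $E_R$ and its checks form a forest.

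A variable occurs at most $J$ times on the left of (13). Hence $x(E_{s+1})\ge(1+\frac1{2J})x(E_s)$ for $s<R$, and so $x(E_R)\ge2Q$. By (16),
$$Q\le2X|E_R|\le\kappa^CX|E|.$$

Now let $h$ be the largest integer with $b^h\le1/(8X)$. For large girth, the sphere of radius $h$ around $o$ has $Ja^{h-1}b^h$ variables. Its mass is at least $Ja^{h-1}/2$, by Lemma 1(a). Then (16) gives $Q\ge Ja^{h-1}/4\ge cX^{-\beta}$. The two bounds on $Q$ yield $|E|\ge\kappa^{-C}X^{-(1+\beta)}$, as claimed.

### A.10 Proof of Theorem 10

*Part (a).* We first show that, for $t>0$, every cluster $T$ of $\{i:|r_i|>t\}$ satisfies
$$\sum_{i\in T}|\lambda_i|>t|T|.\tag{17}$$
It suffices to show that $\sum_{i\in T\cap\mathcal I_j}\operatorname{sgn}(r_i)u_{ij}\ge0$ for each check $j$. If the term of $i$ is negative, Lemma 1(b) shows that $|u_{ij}|$ is strictly the smallest modulus at $j$. So there is at most one such term. By Lemma 1(c), all other variables of $j$ then lie in $T$, and each of their terms outweighs it. This proves (17).

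Choose $\ell$ so that $\eta\le1/2$ for all $\kappa\ge1$. Put $M\triangleq\max(\mathrm e^{2\ell},\mathbb E\,\mathrm e^{|\lambda_i|})$, and choose $t>2\ell$ with $\mathrm eJbM\mathrm e^{-t}\le1/(2ab)$. Let $h$ be the largest integer with $N_{2h}\le\sqrt{\log n}$, so that $h=\Theta(\log\log n)$.

Select at least $n/N_{4h}$ disjoint balls of radius $2h$. Call one of them *planted* if all its inputs lie in $[-2\ell,-\ell]$. These events are independent, and each has probability $n^{-o(1)}$. So the number $Y$ of planted balls satisfies $Y\ge\mathbb EY/2$ with probability tending to one.

Call a planted ball *spoiled* if some connected set satisfying (17) comes within distance $h$ of its center. Such a set must leave the ball, so it has at least $h$ elements. By a Chernoff bound, a planted ball is spoiled with conditional probability at most
$$N_h\sum_{s\ge h}(\mathrm eJbM\mathrm e^{-t})^s\le C2^{-h}.$$
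By Markov's inequality, some planted ball is unspoiled with probability tending to one.

If no bit is in error, Lemma 8 gives a variable $k$ within distance $h$ of its center with $x_k\le2^{-h}$. Then $r_k\ge(h-1)\log2/\kappa$, which exceeds $t$ if $c$ is small enough. By (17) the ball is spoiled, a contradiction.

*Part (b).* Put $t\triangleq\frac2{\sigma^2}(1-\sigma/\sigma')$. Then $\lambda_i-t=\frac2{\sigma\sigma'}(1+\sigma'\xi_i)$ is a positive multiple of an input at noise level $\sigma'$. Hence the event
$$\mathcal A\triangleq\{\langle\lambda-t\mathbf 1,y\rangle\ge0\text{ for all }y\in\mathcal P\}$$
has probability tending to one. On $\mathcal A$, (7) with $\theta=\|x\|_1/n$ gives
$$\|x\|_1\le n\varepsilon,\qquad\varepsilon\triangleq C\mathrm e^{-\kappa t/\nu}.$$
If $n\varepsilon<1/2$ we are done, so assume that $\kappa=O(\log n)$. The event $\mathcal A$ is invariant under automorphisms, so $\mathbb E[x_i;\mathcal A]\le q\varepsilon$ for every $i$.

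Let $h$ be the least integer with $a^h\ge\log^4n$. For a variable $o$, let $M_o$ be the mass of $x$ on the sphere of radius $h$ around $o$. Since $N_h$ is polylogarithmic in $n$, we have $\mathbb E[M_o;\mathcal A]\le1/4$ once $C'$ is large enough. Thus the median of $M_o$ is at most one for large $n$.

By Lemma 7(a), (2) and the Cauchy–Schwarz inequality,
$$4\|\sqrt x-\sqrt{x'}\|_2^2\le\kappa\|\lambda-\lambda'\|_2\|x-x'\|_2\le2\kappa\|\lambda-\lambda'\|_2\|\sqrt x-\sqrt{x'}\|_2 .$$
So $\sqrt{M_o}$ is a $(\kappa/\sigma)$-Lipschitz function of $\xi$. Gaussian concentration about the median [19] gives $\Pr(\sqrt{M_o}\ge1+s)\le\exp(-s^2\sigma^2/2\kappa^2)$ for $s\ge0$.

The ball of radius $h$ is a tree, so $x_o\ge1/2$ forces $M_o\ge a^h/2$ by Lemma 1(a). Therefore $\Pr(x_o\ge1/2)\le\exp(-c\log^2n)$. A union bound over $o$ completes the proof.

## References

[1] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, 2005.

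[2] P. O. Vontobel and R. Koetter, "Towards low-complexity linear-programming decoding," arXiv:cs/0602088, 2006.

[3] D. Burshtein, "Iterative approximate linear programming decoding of LDPC codes with linear complexity," *IEEE Trans. Inf. Theory*, 2009.

[4] R. Cominetti and J. San Martín, "Asymptotic analysis of the exponential penalty trajectory in linear programming," *Math. Programming*, 1994.

[5] J. Weed, "An explicit analysis of the entropic penalty in linear programming," *Proc. COLT*, 2018.

[6] J. N. Lee, A. Pacchiano, and M. I. Jordan, "Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference," *Proc. AISTATS*, 2020, arXiv:1907.01127.

[7] R. Koetter and P. O. Vontobel, "Graph covers and iterative decoding of finite-length codes," *Proc. 3rd Int. Symp. on Turbo Codes and Related Topics*, 2003.

[8] V. Guruswami, P. Manohar, and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of sparse random matrices," arXiv:2108.13578.

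[9] R. Koetter and P. O. Vontobel, "On the block error probability of LP decoding of LDPC codes," arXiv:cs/0602086, 2006.

[10] S. Arora, C. Daskalakis, and D. Steurer, "Message-passing algorithms and improved LP decoding," *IEEE Trans. Inf. Theory*, 2012.

[11] N. Halabi and G. Even, "LP decoding of regular LDPC codes in memoryless channels," arXiv:1002.3117.

[12] L. Bazzi, B. Ghazi, and R. Urbanke, "Linear programming decoding of spatially coupled codes," *IEEE Trans. Inf. Theory*, 2014, arXiv:1301.6410.

[13] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, 2007.

[14] P. Rebeschini and S. Tatikonda, "Locality in network optimization," *IEEE Trans. Control Netw. Syst.*, 2019.

[15] G. A. Margulis, "Explicit constructions of graphs without short cycles and low density codes," *Combinatorica*, 1982.

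[16] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge Univ. Press, 2008.

[17] Á. Backhausz and B. Szegedy, "On large-girth regular graphs and random processes on trees," *Random Struct. Algorithms*, 2018.

[18] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge Univ. Press, 2016.

[19] M. Ledoux, *The Concentration of Measure Phenomenon*, Amer. Math. Soc., 2001.
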